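# The Complexity of Stochastic Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic variational inference (SVI) is the natural gradient method behind large-scale topic models, mixtures and hidden Markov models. For conjugate likelihoods it converges at rate $O(1/T)$, but local latent variables make its objective non-convex and non-smooth. We determine the rate in this setting. For every Dirichlet–categorical model with $D$ global parameters, unmodified SVI with one observation per step approaches coordinate-wise optimality at the per-token rate $\tilde O(\sqrt{D/T})$. The number of observations $n$ enters only through a logarithm. We then show that no algorithm does substantially better. For models with binary global variables, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-1}\min\{n,D/\varepsilon\})$ local steps, provided that $D$ and $n\varepsilon$ exceed some fixed power of $1/\varepsilon$. Thus the better of SVI and batch coordinate ascent is optimal up to logarithms, and an $O(1/T)$ rate with a constant polynomial in $D$ is impossible.

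## 1. Introduction

Natural gradient variational inference (NGVI) fits an approximate posterior by running natural gradient descent (Amari, 1998) on the evidence lower bound (ELBO). Its best known instance is SVI (Sato, 2001; Hoffman et al., 2013), designed for models with a global variable and one local variable per observation. Each step samples an observation, optimizes its local factor, and moves the global natural parameter toward the result. The method is popular because the number of steps it needs does not appear to grow with the dataset.

Wu and Gardner (2024) observed that the theory does not support this experience. The original convergence argument needs the Fisher information to be bounded below, and that bound deteriorates as the posterior concentrates. They proved an $O(1/T)$ rate for conjugate likelihoods and left open whether it survives without conjugacy, naming SVI as a case to be explained. Later analyses of NGVI treat models without local variables (Sun et al., 2025; Guilmeau et al., 2026). Stochastic rates that allow local variables assume Euclidean smoothness constants, which depend on the model and on $n$ (see §6).

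We settle the question for discrete conditionally conjugate models. First, we prove a rate for SVI in any exponential family, under a norm-free variance condition (Theorem 1). We verify the condition for all Dirichlet–categorical models, including latent Dirichlet allocation (LDA), and for Gaussian mixtures with known variances and bounded data. The resulting rate is $\tilde O(\sqrt{D/T})$ per token (Theorem 2). It needs no projection, no growing batches and no smoothness assumption.

Second, we prove a matching lower bound for all algorithms that access the data through local steps (Theorem 3). The algorithm may choose observations adaptively, revisit them and store every answer. Therefore momentum and variance reduction cannot recover the conjugate rate in the worst case.

## 2. Background

**Notation.** Inequalities between vectors are entrywise. We write $\mathrm{KL}(\cdot,\cdot)$ for the Kullback–Leibler divergence, $x_+=\max\{x,0\}$, and $\log$ for the natural logarithm.

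### 2.1 Variational Inference with Local Variables

The global variable $z$ has variational distributions in a regular minimal exponential family
$$q_\eta(z)\propto\exp\langle\eta,\phi(z)\rangle,\qquad \eta\in\mathbb R^D,$$
with respect to a base measure. The log-partition function is $A$, its convex conjugate is $A^*$, and the expectation parameter is $\omega=\nabla A(\eta)$. The prior is $q_\alpha$.

Observation $i\in\{1,\dots,n\}$ has a local variable $u_i$. The model is *conditionally conjugate* if
$$p(y_i,u_i\mid z)=h_i(u_i)\exp\langle s_i(u_i),\phi(z)\rangle .$$
A local factor $q_i(u_i)$ enters the ELBO only through the pair
$$r_i=(s_i,\kappa_i)=\big(\mathbb E_{q_i}s_i(u_i),\ \mathbb E_{q_i}\log(q_i/h_i)\big).$$
Let $r_i$ range over the convex hull of the pairs allowed by the local variational family. The negative ELBO is
$$\mathcal L(q,r)=\mathrm{KL}(q,q_\alpha)+\sum_{i=1}^n\big(\kappa_i-\langle s_i,\omega\rangle\big).$$
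It is affine in $r$, so taking the convex hull does not change the objective $\ell(q)=\inf_r\mathcal L(q,r)$, which we assume is finite. With $\eta(r)=\alpha+\sum_i s_i$,
$$\mathcal L(q,r)-\min_{q'}\mathcal L(q',r)=\mathrm{KL}(q,q_{\eta(r)}).\tag{1}$$

As a function of $\omega$, the objective $\ell$ is $A^*$ minus a convex function. It is generally non-convex, and it need not be differentiable.

### 2.2 SVI as Natural Gradient Descent

A *local step* takes $(i,q)$ and returns an approximate minimizer $r_i$ of $\kappa_i-\langle s_i,\omega\rangle$. Let $r_t$ collect the answers that the local solver would give for all $n$ observations at the iterate $q_t$. SVI samples one index $i$ uniformly, computes only that answer, and sets
$$\eta_{t+1}=(1-\gamma_t)\eta_t+\gamma_t\hat\eta_t,\qquad \hat\eta_t=\alpha+n s_i .\tag{2}$$
The noise $\xi_t=\hat\eta_t-\eta(r_t)$ has conditional mean zero. With exact local steps, $\eta_t-\eta(r_t)$ is the natural gradient of $\ell$ wherever $\ell$ is differentiable. Everything below also holds when $\hat\eta_t$ is averaged over a mini-batch.

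## 3. Measuring Stationarity

Since $\ell$ is non-convex, we measure how much coordinate ascent could still gain.

**Definition 1 (Gap).**
$$\mathrm{Gap}(q)=\inf_r\Big\{\big[\mathcal L(q,r)-\min_{q'}\mathcal L(q',r)\big]+\big[\mathcal L(q,r)-\inf_{r'}\mathcal L(q,r')\big]\Big\}.$$

A small gap means that $q$ has local parameters at which neither a full global update nor a full pass of local updates improves the ELBO by much. The gap is measured in nats and does not depend on the parameterization. Without local variables it is the KL divergence to the posterior, the quantity bounded by Wu and Gardner (2024).

For unrestricted local families, the convex hull does not affect the gap, because $\kappa_i$ is convex in $q_i$. For mean-field local families it allows averaging over local solutions, as is usual when defining stationarity at a kink.

## 4. Convergence of SVI

SVI remembers about $1/\gamma$ observations. Within that time a rarely used topic can become popular, and the Fisher information can change by a factor that grows with $n$. We therefore measure the noise of each time window in the geometry at the end of that window. Put
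$$\rho_{k,t}=\prod_{l=k}^{t-1}(1-\gamma_l),\qquad w_{k,t}=\gamma_k\rho_{k+1,t},\qquad e_{t,h}=\sum_{k=(t-h)_+}^{t-1}w_{k,t}\,\xi_k .$$
Let $\Theta$ be a convex set of natural parameters that contains $\eta_0$, every $\eta(r)$ and every $\hat\eta_t$. Then all iterates lie in $\Theta$.

**Definition 2.** For $c\in(0,1]$ and $\eta\in\Theta$, the cost of a perturbation $e$ is
$$\Psi_c(e;\eta)=\sup_{\eta'\in\Theta}\big\{|\langle e,\omega'-\omega\rangle|-c\,\mathrm{KL}(q_{\eta'},q_\eta)\big\}.$$

When $A=\frac12\|\cdot\|^2$, this is at most $\|e\|^2/(2c)$. The constant $V$ below then reduces to the usual gradient variance.

**Assumption 1.** For a run of $T$ steps:

1. the step sizes are deterministic and non-increasing, with $\gamma/2\le\gamma_t\le\gamma\le1/2$;
2. the local steps satisfy $\mathcal L(q_t,r_t)\le\ell(q_t)+\delta$;
3. $\mathrm{KL}(q_\eta,q_{\eta'})\le\Delta$ for all $\eta,\eta'\in\Theta$;
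4. for all $c\in(0,1]$ and $h\ge1$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Psi_c(\gamma_t\xi_t;\eta_t)\le\frac{V\gamma^2}{c},\qquad \frac1T\sum_{t=1}^{T}\mathbb E\Psi_c(e_{t,h};\eta_t)\le\frac{V\gamma^2}{c}\min\Big\{h,\frac1\gamma\Big\}.$$

**Theorem 1.** *For any conditionally conjugate model satisfying Assumption 1,*
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{Gap}(q_t)\le64\Big(\frac{\Delta}{\gamma T}+\gamma V\log_2^2\frac8\gamma+\delta\Big).$$

The proof bounds the movement of the iterates by their correlation with the noise, and that correlation by their movement over windows half as long. Iterating over window lengths produces the logarithms.

The constants $\Delta$ and $V$ are finite whenever $\Theta$ is compact. Indeed, if the Fisher eigenvalues on $\Theta$ lie in $[\mu,\Lambda]$ and $\mathbb E\|\xi_t\|^2\le\sigma^2$, one may take $V=\Lambda^2\sigma^2/\mu$. This bound degrades polynomially with $n$. We now show that a far smaller $V$ is valid in common models.

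**Definition 3.** A model is *count-like* with constants $(N,W)$ if $\alpha>0$, every $s_i(u)\ge0$ has $\|s_i(u)\|_1\le N$, and
$$\nabla^2A(\eta)\preceq W\operatorname{diag}(\eta)^{-1}\ \text{ for }\eta\ge\alpha/2,\qquad \nabla A(\eta)\in[-W,0]^D\ \text{ for }\eta\in\Theta,$$
where $\Theta=\{\alpha+v:v\ge0,\ \|v\|_1\le nN\}$. We call $N$ the number of tokens per observation.

**Example 1 (Dirichlet–categorical models).** Let $z$ be a collection of probability vectors with Dirichlet priors, and let $s_i(u)$ count categorical draws. This includes LDA, admixture models, discrete hidden Markov models on independent sequences, and discrete Bayesian networks with hidden nodes. Every such model with at most $N$ draws per observation is count-like with
$$W=1+\frac2{\alpha_{\min}}+\log\frac{\|\alpha\|_1+nN}{\alpha_{\min}}.$$

**Example 2 (Gaussian mixtures).** Consider a mixture with identity covariances, data in $[-Y,Y]^p$, $\mathcal N(0,\sigma_0^2I)$ priors on the means and a Dirichlet prior on the weights. It is count-like with $N=p+1$, and $W$ is the larger of $8Y^2+2\sigma_0^2$ and the value in Example 1.

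Both examples are verified in §A.

**Lemma 1.** *Consider a count-like model with $\eta_0\in\Theta$ and step sizes as in item 1 of Assumption 1. Items 3 and 4 hold with*
$$\Delta=2WnN,\qquad V=56\,WnN\Big(D+\frac1{\gamma^2T}\Big).$$

Substituting these values into Theorem 1 gives the main upper bound.

**Theorem 2.** *There is an absolute constant $C$ such that, for every count-like model and every $\eta_0\in\Theta$, items 1 and 2 of Assumption 1 imply*
$$\frac1T\sum_{t=1}^T\frac{\mathbb E\,\mathrm{Gap}(q_t)}{nN}\le CW\log^2\!\Big(\frac8\gamma\Big)\Big(\gamma D+\frac1{\gamma T}\Big)+\frac{64\,\delta}{nN}.$$
*In particular, with exact local steps and $\gamma_t=(DT)^{-1/2}\le1/2$, a uniformly chosen iterate has expected per-token gap $\tilde O(W\sqrt{D/T})$.*

**Application to the Published Algorithm.** Hoffman et al. (2013) use $\gamma_t=(t+t_0)^{-\beta}$. For $\beta\in(0,1)$, these steps change by at most a factor of two over the second half of a run. Theorem 2 allows any starting point in $\Theta$, so it applies to that half. With exact local steps it gives the rate $\tilde O\big(W(DT^{-\beta}+T^{\beta-1})\big)$.

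Local steps are exact for mixtures and hidden Markov models. In LDA the local problem is itself solved iteratively. Our bound charges its per-token suboptimality additively and does not assert that a particular inner solver makes it small.

## 5. ELBO Landscape and a Lower Bound

Call a model *binary* if it is an instance of Example 1 whose global variables are coin biases with uniform priors. An algorithm accesses the model by choosing pairs $(i,q)$, adaptively and possibly at random. Here $q$ is any product of Beta distributions. The answer is a local solution $(s_i,\kappa_i)$ that is within $\delta_0N$ of optimal over all local distributions.

Fix a tolerance $0<\delta_0\le\varepsilon/24$. Let $Q(n,D,\varepsilon)$ be the least number of queries with which some algorithm finds $q$ satisfying $\mathrm{Gap}(q)\le\varepsilon nN$ with probability at least $1/2$. It must do so for every valid local solver and every binary model with $n$ observations, at most $D$ parameters and any $N$.

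**Theorem 3.** *For every $a>0$ there are $c_a,\varepsilon_a>0$ such that, if $\varepsilon\le\varepsilon_a$ and $\min\{D,n\varepsilon\}\ge\varepsilon^{-a}$, then*
$$\frac{c_a}{\varepsilon}\min\Big\{n,\frac D\varepsilon\Big\}\ \le\ Q(n,D,\varepsilon)\ \le\ \frac{C}{\varepsilon}\min\Big\{n,\frac D\varepsilon\Big\},$$
*where $C$ is absolute. The hard instances have $N$ polynomial in $n$ and $1/\delta_0$. The same bounds hold with $\delta_0=0$ when the local family consists of point masses.*

The theorem has two consequences. First, Theorem 2 is optimal up to logarithms when $\varepsilon\ge D/n$, and batch coordinate ascent is optimal when $\varepsilon\le D/n$. A large-batch variant of SVI removes the logarithms (§D.1).

Second, for any $c>0$, no algorithm guarantees an expected per-token gap of
$$\operatorname{poly}(D,\log(nN))\,T^{-1/2-c}+O(\delta_0)$$
after $T$ queries. To see this, take $\delta_0=\varepsilon^2$, $D=\lceil\varepsilon^{-a}\rceil$ and $n=\lceil D/\varepsilon\rceil$ with $a$ small. Such a guarantee would give $Q=o(\varepsilon^{-2})$. In contrast, the rate $2D/T$ is attainable without local variables (§D.1).

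**The Hard Landscape.** The ELBO improves along a path of order $1/\varepsilon$ stages. Passing a stage requires a secret key of order $\min\{D,n\varepsilon\}$ bits. Only a fraction of order $\varepsilon$ of the observations know anything about that key, and each knows one bit. Secret seals prevent the algorithm from skipping ahead. They are arranged like the digits of a counter, so the parameters can be reused. The main work is to show that every near-stationary point lies at the end of the path.

The lower bound is a worst case over the class and uses long observations. It leaves room for faster rates in a particular model, or when $N$ is small.

## 6. Related Work

Wu and Gardner (2024) analyze conjugate NGVI with the variance of Hanzely and Richtárik (2021), and item 4 of Assumption 1 is a multi-step relative of that notion. Sun et al. (2025) treat projected mean-field Gaussian NGVI on compact sets. Guilmeau et al. (2026) treat general exponential families under relative strong convexity. Neither covers the objective in §2.1.

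SVI is closely related to online EM (Cappé and Moulines, 2009) and stochastic majorization-minimization (Mairal, 2013). Rates for these methods and for asynchronous SVI are known under Euclidean regularity assumptions (Karimi et al., 2019a; Mohamad et al., 2019; Lyu, 2022). Under such assumptions, variance reduction improves the dependence on $n$ (Karimi et al., 2019b; Fort et al., 2020). Theorem 3 shows that this gain cannot be uniform over models. Lyu et al. (2026) obtain $O(1/T)$ for a primal-dual method, assuming smoothness and a step size proportional to the sampled fraction of the data. Kunstner et al. (2021) analyze deterministic EM in KL divergence, and our full-batch bound is their argument.

Lemma 3 below adapts the averaged-surrogate argument of Mairal (2013). The logarithmic potential in §B resembles that of Orseau et al. (2017), and the dyadic splitting in §C is in the style of the Rademacher–Menshov inequality.

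The lower bound uses the hidden-chain method (Vavasis, 1993; Woodworth and Srebro, 2016; Carmon et al., 2020). Making each link visible to few samples is the idea of Arjevani et al. (2023). Their instances are high-dimensional smooth functions, and their finite-sum version needs a very large $n$. Ours are probabilistic models, and the bound is tight jointly in $n$, $D$ and $\varepsilon$.

## 7. Conclusion

In discrete conditionally conjugate models, SVI converges at a per-token rate that is essentially independent of the data size. Local variables change the worst-case rate from $D/T$ to $\sqrt{D/T}$, and this loss belongs to the problem itself. The guarantees concern stationarity of a randomly chosen iterate. Last-iterate rates and the complexity for short observations remain open.

## A. Exponential Family

We use the standard identity $\mathrm{KL}(q,q')=A^*(\omega)-\langle\eta',\omega\rangle+A(\eta')$. It implies (1), as well as
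$$\mathrm{KL}(q,q')+\mathrm{KL}(q',q)=\langle\eta-\eta',\omega-\omega'\rangle.\tag{3}$$
Expanding $\mathrm{KL}(q',q_{\eta+v})\ge0$ gives the Fenchel–Young inequality
$$\langle v,\omega'-\omega\rangle\le\mathrm{KL}(q',q)+A(\eta+v)-A(\eta)-\langle v,\omega\rangle.\tag{4}$$
Under item 3 of Assumption 1, for parameters in $\Theta$,
$$|\langle\eta_1-\eta_2,\omega-\omega'\rangle|\le2\Delta,\qquad|\mathcal L(q,r)-\mathcal L(q',r)|\le\Delta,\qquad|\ell(q)-\ell(q')|\le\Delta.\tag{5}$$
The inner product is a sum of two KL divergences minus two others. The second bound follows from (1), and the third from the second.

**Dirichlet Distributions.** We have $A(\eta)=\sum_j\log\Gamma(\eta_j)-\sum_J\log\Gamma(\sum_{j\in J}\eta_j)$, where $J$ ranges over the probability vectors. The subtracted terms are convex, and the digamma function satisfies $\psi'(x)\le1/x+1/x^2$. Hence $\nabla^2A\preceq(1+2/\alpha_{\min})\operatorname{diag}(\eta)^{-1}$ for $\eta\ge\alpha/2$. Also $\omega_j=\psi(\eta_j)-\psi(\sum_{j'\in J}\eta_{j'})\le0$. The bound $\omega_j\ge-W$ follows from $\log x-1/x\le\psi(x)\le\log x$.

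**Gaussian Means.** For one coordinate of one mean, use the statistics $\phi_\pm(z)=-\frac12(z\mp Y)^2$. Up to a constant,
$$-\tfrac12(y-z)^2=\tfrac{Y+y}{2Y}\phi_+(z)+\tfrac{Y-y}{2Y}\phi_-(z),$$
and the two coefficients are nonnegative with sum one. The prior has $\alpha_\pm=1/(2\sigma_0^2)$. For $\eta>0$, the distribution $q_\eta$ has precision $\lambda=\eta_++\eta_-$ and mean in $[-Y,Y]$. Thus
$$-2Y^2-\frac1{2\lambda}\le\omega_\pm\le0,\qquad\operatorname{Var}\phi_\pm\le\frac{4Y^2}\lambda+\frac1{2\lambda^2}.$$
A $2\times2$ covariance matrix is at most twice its diagonal, so $W=8Y^2+2\sigma_0^2$ suffices. Both conditions of Definition 3 pass to product families.

## B. Stochastic Gradient Variance for Count-Like Models

**Lemma 2.** *In a count-like model, $\Psi_c(e;\eta)\le\frac{2W}c\sum_j\min\{e_j^2/\eta_j,\,|e_j|\}$.*

*Proof.* Let $e_G$ be the restriction of $e$ to $G=\{j:|e_j|\le c\eta_j/2\}$. Apply (4) with $v=\pm e_G/c$. On the segment from $\eta$ to $\eta+v$, the Hessian of $A$ is at most $2W\operatorname{diag}(\eta)^{-1}$. Hence
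$$|\langle e_G,\omega'-\omega\rangle|\le c\,\mathrm{KL}(q',q)+\frac Wc\sum_{j\in G}\frac{e_j^2}{\eta_j},$$
and $e_j^2/\eta_j\le|e_j|$ on $G$. Each remaining coordinate contributes at most $W|e_j|\le2We_j^2/(c\eta_j)$. ∎

**Proof of Lemma 1.** Put $R=nN$ and $D_+=D+1/(\gamma^2T)$. The bound on $\Delta$ follows from (3), since $\|\eta-\eta'\|_1\le2R$ and $\|\omega-\omega'\|_\infty\le W$.

Rescale by setting
$$a_t=\frac{\eta_t-\alpha}{\gamma R},\qquad x_t=\frac{\gamma_t(\hat\eta_t-\alpha)}{\gamma R},\qquad\zeta_t=\frac{\gamma_t\xi_t}{\gamma R}.$$
We work in one coordinate and omit its index. Then $a_{t+1}=(1-\gamma_t)a_t+x_t$ and $x_t\in[0,1]$. Also $\zeta_t=x_t-\mathbb E_tx_t$, where $\mathbb E_t$ conditions on the past. Consequently
$$|\zeta_t|\le1,\qquad \mathbb E_t\zeta_t^2\le\mathbb E_tx_t,\qquad \mathbb E_t|\zeta_t|\le2\mathbb E_tx_t.$$
Let $\chi(f,a)=\min\{f^2/a,|f|\}$, with $\chi(f,0)=|f|$. By Lemma 2,
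$$\Psi_c(\gamma Rf;\eta_t)\le\frac{2W\gamma R}{c}\sum_j\chi(f_j,a_{t,j}).\tag{6}$$

*Step 1: a potential bound.* Let $\tau_t=\mathbb E[x_t/(1+a_t)]$. We have $1+a_{t+1}\ge(1-\gamma)(1+a_t+x_t)$. Since $y\le\log_2(1+y)$ on $[0,1]$ and $-\log_2(1-\gamma)\le2\gamma$,
$$\frac{x_t}{1+a_t}\le\log_2\frac{1+a_{t+1}}{1+a_t}+2\gamma .$$
Sum over time and coordinates, and use $\log_2(1+a)\le 2a$ and $\|a_T\|_1\le1/\gamma$. This gives
$$\sum_j\sum_{t<T}\tau_{t,j}\le\frac2\gamma+2\gamma TD=2\gamma TD_+.\tag{7}$$
Since $\chi(\zeta_t,a_t)\le2|\zeta_t|/(1+a_t)$, we have $\mathbb E\chi(\zeta_t,a_t)\le4\tau_t$. With (6) and (7), this proves the first inequality of item 4.

*Step 2: accumulated noise.* Fix a window starting at $t'=(t-h)_+$. Let $f_{t'}=0$ and $f_{k+1}=(1-\gamma_k)f_k+\zeta_k$, so that $e_{t,h}=\gamma Rf_t$. Using $1+a_{k+1}\ge(1-\gamma_k)(1+a_k)$ and $\mathbb E_k\zeta_k=0$,
$$\mathbb E\frac{f_{k+1}^2}{1+a_{k+1}}\le(1-\gamma_k)\,\mathbb E\frac{f_k^2}{1+a_k}+2\tau_k .$$
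Therefore
$$\mathbb E\frac{f_t^2}{1+a_t}\le2\sum_{k=t'}^{t-1}(1-\gamma/2)^{t-1-k}\tau_k.\tag{8}$$

*Step 3: short windows.* Suppose $h\le1/\gamma$. We have
$$\chi(f_t,a_t)\le\frac{2f_t^2}{1+a_t}+|f_t|\,\mathbf 1\{a_t\le1\}.$$
If $a_t\le1$, then $a_k\le(1-\gamma)^{-1/\gamma}\le4$ throughout the window. So the last term has expectation at most
$$\sum_{k=t'}^{t-1}\mathbb E\big[|\zeta_k|\mathbf 1\{a_k\le4\}\big]\le10\sum_{k=t'}^{t-1}\tau_k.$$
Each $k$ lies in at most $h$ windows. By (7) and (8), the sum of $\mathbb E\chi$ over times and coordinates is at most $28h\gamma TD_+$.

*Step 4: long windows.* Suppose $h>1/\gamma$. Now use $\chi(f,a)\le1+2f^2/(1+a)$. By (7) and (8), the same sum is at most $TD+16TD_+\le28TD_+$.

In both cases, (6) gives the second inequality of item 4 with $V=56WRD_+$. ∎

## C. Proof of the Convergence Theorem

**Lemma 3.** *For $0\le t'<t\le T$,*
$$\rho_{t',t}\mathrm{KL}(q_t,q_{t'})+\sum_{k=t'}^{t-1}w_{k,t}\big[\mathcal L(q_t,r_k)-\ell(q_t)\big]\le\sum_{k=t'}^{t-1}w_{k,t}\big[\ell(q_k)-\ell(q_t)+\delta+\langle\xi_k,\omega_t-\omega_k\rangle\big].$$

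*Proof.* Define $F_{t'}(q)=\mathrm{KL}(q,q_{t'})$ and
$$F_{k+1}(q)=(1-\gamma_k)F_k(q)+\gamma_k\big[\mathcal L(q,r_k)-\langle\xi_k,\omega-\omega_k\rangle\big].$$
By (2) and induction, $F_k$ equals $A^*(\omega)-\langle\eta_k,\omega\rangle$ up to a constant. So $q_k$ minimizes $F_k$, and
$$F_{k+1}(q_{k+1})\le F_{k+1}(q_k)\le(1-\gamma_k)F_k(q_k)+\gamma_k(\ell(q_k)+\delta).$$
Since $F_{t'}(q_{t'})=0$, we get $F_t(q_t)\le\sum_kw_{k,t}(\ell(q_k)+\delta)$. Expanding $F_t(q_t)$ proves the claim. ∎

Write $\rho=1-\gamma/2$.

**Lemma 4.** *For each lag $1\le l\le T$, $\ \sum_{t=l}^Tw_{t-l,t}[\ell(q_{t-l})-\ell(q_t)]\le l\gamma\rho^{l-1}\Delta$.*

*Proof.* By (5), we may shift $\ell$ so that its values on $\Theta$ lie in $[0,\Delta]$. The bracket equals $S_{t-1}-S_t$, where $S_t=\sum_{k=t-l+1}^t\ell(q_k)\in[0,l\Delta]$. Summation by parts bounds the sum by $l\Delta$ times the total of the first weight and all upward increments of the weights.

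Each weight is the product of a non-increasing factor $\gamma_{t-l}\le\gamma$ and a non-decreasing factor $\rho_{t-l+1,t}\le\rho^{l-1}$. That total is therefore at most $\gamma\rho^{l-1}$. ∎

**Proof of Theorem 1.** Let $H=2^J$ be the largest power of two with $\gamma H\le1/2$. Set
$$c=\frac1{J+4},\qquad\Delta'=\Delta+\gamma T\delta,\qquad U=\frac{\Delta'}\gamma+\frac{VT\gamma}{c^2}.$$
For $h\ge1$, including $h=\infty$, define
$$o_{t,h}=\sum_{k=(t-h)_+}^{t-1}w_{k,t}\langle\xi_k,\omega_t-\omega_k\rangle,\qquad O_h=\mathbb E\sum_{t=1}^T(o_{t,h})_+,\qquad K_h=\mathbb E\sum_{t=1}^T\mathrm{KL}(q_t,q_{(t-h)_+}).$$
These quantities are finite by (5).

*Step 1: movement is bounded by correlation.* Let $h\le H$, so that $\rho_{(t-h)_+,t}\ge1/2$. Sum Lemma 3 over $t$ and drop the nonnegative second term on its left. By Lemma 4, the differences of $\ell$ contribute at most $\gamma h^2\Delta\le h\Delta$. Hence
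$$K_h\le2h\Delta'+2O_h.\tag{9}$$

*Step 2: correlation is bounded by movement.* For $t>h$ and any $h'$,
$$o_{t,h+h'}=o_{t,h}+\rho_{t-h,t}\big[o_{t-h,h'}+\langle e_{t-h,h'},\omega_t-\omega_{t-h}\rangle\big].\tag{10}$$
For $t\le h$ we have $o_{t,h+h'}=o_{t,h}$. The inner product in (10) is at most $c\,\mathrm{KL}(q_t,q_{t-h})+\Psi_c(e_{t-h,h'};\eta_{t-h})$. Taking $h'=h$, and bounding $o_{t,1}$ in the same way, we obtain
$$O_{2h}\le2O_h+cK_h+\frac{VT\gamma^2h}c,\qquad O_1\le cK_1+\frac{VT\gamma^2}c.$$

*Step 3: the recursion.* Put $E=c\Delta'+VT\gamma^2/(2c)$. By (9) and $c\le1/4$,
$$O_1\le4E,\qquad\frac{O_{2h}}{2h}\le(1+c)\frac{O_h}h+E\quad(h\le H).$$
Hence $O_H/H\le(1+c)^J(J+4)E\le\mathrm e\,E/c$. Since $H\le1/(2\gamma)$, this gives $O_H\le1.4U$. Then (9) gives $K_H\le3.8U$.

Next apply (10) with $h=H$ and $h'=\infty$, using $\Psi_1$ for the inner product:
$$O_\infty\le O_H+\rho^HO_\infty+K_H+VT\gamma.$$
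We have $1-\rho^H\ge1-\mathrm e^{-1/8}\ge1/9$ and $VT\gamma\le U/16$. Therefore $O_\infty\le48U$.

*Step 4: the gap.* In Definition 1, choose
$$\bar r_t=\rho_{0,t}r_0+\sum_{k<t}w_{k,t}r_k.$$
By (5), $\mathcal L(q_t,r_0)-\ell(q_t)\le2\Delta+\delta$. Apply Lemma 3 with $t'=0$ and then Lemma 4. Since $\sum_ll\gamma\rho^{l-1}=4/\gamma$ and $\sum_t\rho_{0,t}\le2/\gamma$,
$$\mathbb E\sum_t\big[\mathcal L(q_t,\bar r_t)-\ell(q_t)\big]\le\frac{8\Delta}\gamma+T\delta+O_\infty .$$

Let $\bar q_t=q_{\eta(\bar r_t)}$. We have $\eta_t-\eta(\bar r_t)=e_{t,\infty}+\rho_{0,t}(\eta_0-\eta(r_0))$. By (3) and (5),
$$\mathrm{KL}(q_t,\bar q_t)=\langle\eta_t-\eta(\bar r_t),\omega_t-\bar\omega_t\rangle-\mathrm{KL}(\bar q_t,q_t)\le\Psi_1(e_{t,\infty};\eta_t)+2\Delta\rho_{0,t}.$$
The expected sum of these terms is at most $VT\gamma+4\Delta/\gamma$.

Altogether, $\sum_t\mathbb E\,\mathrm{Gap}(q_t)\le64U$. Divide by $T$ and use $1/c\le\log_2(8/\gamma)$. ∎

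## D. Missing Proofs in §5

### D.1 The Upper Bound

Start from the prior and let $R=nN$. In round $t$, sample $m$ observations independently, run their local steps at $q_t$, and set
$$\eta_{t+1}=\alpha+\frac nm\sum_{k=1}^ms_{i_k}+\frac Rm\mathbf 1.$$
Let $q_t^*=q_{\eta(r_t)}$ and $\delta=\delta_0R$. By (1),
$$\mathrm{Gap}(q_t)\le\mathrm{KL}(q_t,q_t^*)+\delta\le\ell(q_t)-\ell(q_{t+1})+\mathrm{KL}(q_{t+1},q_t^*)+2\delta.\tag{11}$$

For $\eta\ge\mathbf 1$ we have $\nabla^2A\preceq2\operatorname{diag}(\eta)^{-1}$. Comparing Bregman divergences and using $\log x\le x-1$ gives
$$\mathrm{KL}(q_\eta,q_{\eta'})\le2\sum_j\Big[\eta_j'\log\frac{\eta_j'}{\eta_j}-\eta'_j+\eta_j\Big]\le2\sum_j\frac{(\eta_j-\eta_j')^2}{\eta_j}.$$
For one coordinate, let $S=\sum_ks_{i_k,j}/N$ and $p=\mathbb E_tS$. Its term in the last sum is at most $(R/m)(S+1-p)^2/(S+1)$. The summands of $S$ are independent and lie in $[0,1]$, so for $p>0$,
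$$\mathbb E_t\frac1{S+1}=\int_0^1\mathbb E_t x^S\,dx\le\int_0^1\mathrm e^{-(1-x)p}\,dx\le\frac1p.$$
Expanding the square gives $\mathbb E_t[(S+1-p)^2/(S+1)]\le1$, which also holds for $p=0$. Thus $\mathbb E\,\mathrm{KL}(q_{t+1},q_t^*)\le2RD/m$. Without local variables, one round already gives the rate $2D/m$.

The prior has $\omega=-\mathbf 1$, and every $q$ has $\omega\le0$. Hence $\ell(q_0)-\inf\ell\le R$. Summing (11) over $T$ rounds bounds the average expected per-token gap by $1/T+2D/m+2\delta_0$. With the full-batch update $q_{t+1}=q_t^*$, the middle term is absent.

Take $T=\lceil12/\varepsilon\rceil$ and $m=\lceil24D/\varepsilon\rceil$, or the full batch if $n\le m$. Return a uniformly chosen iterate and apply Markov's inequality. ∎

### D.2 The Hard Instances

**Coins.** Take a complete $B$-ary tree of depth $d$, with $B$ even and $K=B^d$ leaves. Leaves have height $0$, and nodes are listed in post-order. Put
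$$P_l=10^9(10B)^l,\qquad\nu_l=10^{-7-13l}.$$
The coins are grouped into banks:

- one *seal bank* of $b$ coins for each pair (height, position among siblings), including one for the root;
- one *call bank* of $b$ coins;
- one *key bank* of $m=(dB+2)b$ coins.

There are $2m$ coins, hence $4m$ parameters. We require $Km\le n$.

Coin $k$ has expectation parameters $\omega_{k0},\omega_{k1}\le0$. By Jensen's inequality, $\mathrm e^{\omega_{k0}}+\mathrm e^{\omega_{k1}}\le1$. A *word* $x$ assigns a face to each coin of a bank. We write $\langle x\rangle$ for the average of $\omega_{k,x_k}$ over that bank.

**Secrets.** Every node $\tau$ has a seal $w_\tau$ on its seal bank. Every leaf also has a call word $c_\tau$ and a key $v_\tau$. All these words are independent and uniform.

Each label $(\tau,k)$, with $\tau$ a leaf and $k$ a key coin, is given to exactly $\lfloor n/(Km)\rfloor$ observations. The assignment is uniformly random, with at most one label per observation. The labelled fraction $f$ lies in $[1/2,1]$.

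**States.** The local variable is a pair $(\sigma,g)$, consisting of a state $\sigma$ and a gate $g\in\{0,1\}$. Unlabelled observations have $g=0$.

The states are ordered as follows. First comes a start state with score $0$. Then each node $\tau$ in turn contributes $\mathsf{Ask}_\tau$ (leaves only), $\mathsf{Try}_\tau$ and $\mathsf{Done}_\tau$. Let $\mathsf{Pre}_\tau$ be the last state before all states of the subtree of $\tau$. We identify each state with its score, an affine function of $\omega$. For $\tau$ of height $l$,
$$
\begin{aligned}
\mathsf{Ask}_\tau&=\mathsf{Pre}_\tau+20(\langle c_\tau\rangle+1)&&(l=0),\\
\mathsf{Try}_\tau&=\mathsf{Pre}_\tau+3000(\langle v_\tau\rangle+\log2-0.01)+10^8(\langle w_\tau\rangle+\log2)&&(l=0),\\
\mathsf{Try}_\tau&=\mathsf{Done}_{\text{last child of }\tau}+\tfrac{P_l}{200}(\langle w_\tau\rangle+1)&&(l\ge1),\\
\mathsf{Done}_\tau&=\mathsf{Pre}_\tau+P_l(\langle w_\tau\rangle+\tfrac12).
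\end{aligned}
$$
An observation with label $(\tau,k)$ has gate score
$$\mathsf{gate}_i=K\big(\langle c_\tau\rangle+0.1\,\omega_{k,v_{\tau k}}+0.25\big).$$
Finally, let $\mathsf{base}$ be the sum over banks of $\beta\cdot\operatorname{avg}_k(\omega_{k0}+\omega_{k1})$. Here $\beta=1$ for the call and key banks, and $\beta=10^{-4}\nu_lP_l$ for a seal bank of height $l$.

**The Model.** Define $h_i$ and $s_i$ by
$$\log h_i(\sigma,g)+\langle s_i(\sigma,g),\omega\rangle=Z(\mathsf{base}+\sigma+g\cdot\mathsf{gate}_i)-C_0.$$
The scale $Z$ is chosen to make all counts integers. The public constant $C_0$ ensures $\sum_uh_i(u)\le1$ for all $i$.

This is a binary model: draw $u$ with probability $h_i(u)$, flip the coins listed in $s_i(u)$, and report $y_i=1$ if all show the listed faces. All other outcomes give $y_i=0$, and we observe $y_i=1$. Each observation has at most $14K$ local values and at most $N=2P_dZ$ tokens.

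The local solver returns the point mass on a maximizing $(\sigma,g)$. It breaks ties toward earlier states and $g=0$. This answer is optimal among point masses and within $\log(14K)$ of optimal among all distributions.

We record two facts about a node $\tau$ of height $l$.

**(F1)** Every state of its subtree other than $\mathsf{Done}_\tau$ scores at most $\mathsf{Pre}_\tau+0.1P_l$. For leaves, this follows from $\omega\le0$. For other nodes, induction bounds the excess by $BP_{l-1}/2+P_l/200\le0.1P_l$.

**(F2)** The seal $w_\tau$ occurs exactly in the states from $\mathsf{Try}_\tau$ through the $\mathsf{Try}$ state of its parent, or through the last state if $\tau$ is the root. Its coefficient lies between $P_l/200$ and $P_l$.

### D.3 Near-Stationary Points Match the Last Seal

**Lemma 5.** *There is $\iota=\iota(d)>0$ with the following property. Suppose that any two call words differ in between $49.5\%$ and $50.5\%$ of their positions, and that $\log(14K)+\log(1+nN)\le\iota Z$. Then $\mathrm{Gap}(q)\le\iota nZ$ implies $\langle w_{\rm root}\rangle\ge-0.1$.*

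*Proof.* Implicit constants depend only on $d$, and $\iota$ is taken sufficiently small. Choose $r$ for which both terms in Definition 1 are at most $2\iota nZ$. Each $r_i$ induces a distribution on $(\sigma,g)$. Let $\mu$ be the distribution of the state, averaged over observations. Let $g_{\tau k}$ be the average probability that the gate is open among observations labelled $(\tau,k)$.

*Step 1: the local condition.* Point masses are admissible and entropies are at most $\log(14K)$. So the average shortfall from the maximal score is at most $3\iota$, separately for states and for gates. This has two consequences.

- States scoring at least $1$ below the best state have total $\mu$-mass at most $3\iota$.
- Over labels whose gate score is at least $0.09K$ in absolute value, the probabilities of the worse gate value sum to $O(\iota m)$. This holds because each label belongs to a fraction $f/(Km)$ of the observations.

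*Step 2: the global condition.* Let $M_{ka}$ be the entry of $\sum_is_i$ for face $a$ of coin $k$. Put $M_k=M_{k0}+M_{k1}$ and $\pi_{ka}=M_{ka}/M_k$. The concave function $x^{\pi_{k0}}(1-x)^{\pi_{k1}}$ dominates the tent function with the same peak. Therefore
$$\int_0^1x^{M_{k0}}(1-x)^{M_{k1}}dx\ge\frac{\pi_{k0}^{M_{k0}}\pi_{k1}^{M_{k1}}}{1+M_k}.$$
Let $\varphi(x)=\mathrm e^x-1-x$. Using $\mathrm{KL}(q,q_\alpha)\ge0$ and then $\sum_a\mathrm e^{\omega_{ka}}\le1$,
$$\mathrm{KL}(q,q_{\eta(r)})+2m\log(1+nN)\ge\sum_{k,a}M_{ka}(\log\pi_{ka}-\omega_{ka})\ge\sum_{k,a}M_{ka}\varphi(\omega_{ka}-\log\pi_{ka}).$$
Write $M_{ka}=(1+x_{ka})\beta nZ/|\text{bank}|$, and call $x_{ka}\ge0$ the *load* of the face. Each $\beta$ is bounded below in terms of $d$, and $2m\le n$. So the average of $\varphi(\omega_{ka}-\log\pi_{ka})$ over each bank is $O(\iota)$. By Jensen's inequality, every word $y$ satisfies
$$\langle y\rangle=\operatorname{avg}_k\log\frac{1+x_{k,y_k}}{2+x_{k0}+x_{k1}}\pm O(\sqrt\iota).\tag{12}$$
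The logarithm is $1$-Lipschitz in each load. By Markov's inequality, $\omega_{ka}\ge\log\pi_{ka}-0.3$ for all but an $O(\iota)$ fraction of the coins in a bank.

The loads have two sources. If a word has coefficient $P$ in a state $\sigma$, that state adds $P\mu(\sigma)/\beta$ to each face of the word. The gates of a leaf $\tau$ add $f\operatorname{avg}_kg_{\tau k}\le1$ to each face of $c_\tau$, and add $0.1fg_{\tau k}$ to face $v_{\tau k}$ of key coin $k$.

*Step 3: every early state is beaten.* We claim that if $\sigma\ne\mathsf{Done}_{\rm root}$ and the states before $\sigma$ have mass less than $\nu_{d+1}$, then some state beats $\sigma$ by at least $1$.

There is a node $\tau$ for which one of the following holds:

- $\tau$ is a leaf and $\sigma\in\{\mathsf{Pre}_\tau,\mathsf{Ask}_\tau,\mathsf{Try}_\tau\}$;
- $\tau$ is not a leaf, and $\sigma$ is $\mathsf{Try}_\tau$ or the $\mathsf{Done}$ state of the last child of $\tau$.

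Let $\tau_l$ be the ancestor of $\tau$ of height $l$, counting $\tau$ itself. Let $\mu_l$ be the mass of the states from $\mathsf{Try}_{\tau_l}$ onward, and put $\mu_{d+1}=0$.

By (F2), other seals on the bank of $w_{\tau_l}$ occur only before $\sigma$ or after $\mathsf{Try}_{\tau_{l+1}}$. The root's bank has no other seals. Thus, if $\mu_{l+1}<\nu_{l+1}$, their total load is at most
$$2\nu_{l+1}\cdot10^4/\nu_l=2\cdot10^{-9}.\tag{13}$$

Suppose first that $\mu_l\ge\nu_l$ for some ancestor, and take the largest such $l$. By (F2), states of mass at least $\nu_l/2$ contain $w_{\tau_l}$, so its load is at least $25$. By (12) and (13), $\langle w_{\tau_l}\rangle\ge-0.1$. Hence $\mathsf{Done}_{\tau_l}\ge\mathsf{Pre}_{\tau_l}+0.4P_l$, which beats $\sigma$ by (F1).

From now on, $\mu_l<\nu_l$ for every ancestor. In particular $\sigma\ne\mathsf{Try}_\tau$. By (12) and (13),
$$\langle w_\tau\rangle\ge-\log2-10^{-8}.\tag{14}$$
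If $\tau$ has height $l\ge1$, then $\mathsf{Try}_\tau$ beats $\sigma$ by at least $0.3P_l/200$. So assume that $\tau$ is a leaf. States other than $\mathsf{Pre}_\tau$ and $\mathsf{Ask}_\tau$ then have mass less than $2\nu_0$.

*The gates of other leaves are closed.* Since $\omega_{k0}+\omega_{k1}\le-2\log2$, two distinct call words satisfy $\langle c\rangle+\langle c'\rangle\le-0.99\log2<-0.68$. So at most one leaf $\tau'$ has $\langle c_{\tau'}\rangle>-0.34$. All other leaves have gate scores at most $-0.09K$. By Step 1, their gates contribute an average load of $O(\iota)$ in total.

Suppose $\tau'$ exists and differs from $\tau$. Up to a load of $40\nu_0+O(\iota)$, the call bank carries a load $x\le1$ on $c_{\tau'}$ and a load $y\ge0$ on $c_\tau$. By (12),
$$\langle c_{\tau'}\rangle\le0.495\log\frac{(1+x)(1+x+y)}{(2+x+y)^2}+40\nu_0+O(\sqrt\iota)<-0.39,$$
because the fraction decreases in $y$ and is at most $4/9$. This is a contradiction. Hence the gates of all leaves other than $\tau$ contribute an average load of $O(\iota)$ to the call and key banks.

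*The case $\sigma=\mathsf{Pre}_\tau$.* Now (12) gives $\langle c_\tau\rangle\ge-0.7$, so $\mathsf{Ask}_\tau\ge\sigma+6$.

*The case $\sigma=\mathsf{Ask}_\tau$.* Here $\mu(\sigma)>1-2\nu_0$. So $c_\tau$ has load at least $19.9$, and $\langle c_\tau\rangle\ge-0.05$.

On the key bank, the $\mathsf{Try}$ states add at most $6000\nu_0=0.0006$ per coin. For all but an $O(\iota)$ fraction of the key coins, the load from sources other than the gates of $\tau$ is therefore at most $0.001$, and $\omega_{k,v_{\tau k}}\ge-1$. The corresponding gate scores are at least $0.1K$.

By Step 1, $g_{\tau k}\ge0.98$ for all but an $O(\iota)$ fraction of $k$. These gates put a load of at least $0.049$ on $v_{\tau k}$. By (12),
$$\langle v_\tau\rangle+\log2\ge\log\frac{2\cdot1.049}{2.049}-0.0006-O(\sqrt\iota)\ge0.02.$$
With (14), this gives $\mathsf{Try}_\tau\ge\mathsf{Pre}_\tau+29$, whereas $\sigma\le\mathsf{Pre}_\tau+20$. The claim is proved.

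*Step 4: conclusion.* Let $\sigma^*$ be the first state at which the cumulative mass reaches $\nu_{d+1}$. If $\sigma^*\ne\mathsf{Done}_{\rm root}$, the claim applies to every state up to $\sigma^*$. This contradicts Step 1 when $3\iota<\nu_{d+1}$. So $\mu(\mathsf{Done}_{\rm root})>1-\nu_{d+1}$, and (12) gives $\langle w_{\rm root}\rangle\ge-0.1$. ∎

### D.4 The Last Seal Is Hard to Find

Put $\theta=10^{-8}$. We say that $q$ *guesses* a word $x$ if $\langle x\rangle>-\log2+\theta$.

**Lemma 6.** *An algorithm making at most $Q_0=2^{-d-7}\theta K^2m$ queries outputs a $q$ that guesses $w_{\rm root}$ with probability at most $\frac18+4K(Q_0+1)\mathrm e^{-\theta b/4}$.*

*Proof.* By conditioning on its random seed, we may assume that the algorithm is deterministic. Call a leaf *early* if its path from the root always takes one of the first $B/2$ children. There are $K'=2^{-d}K$ early leaves.

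*An ideal game.* The game has one stage for each early leaf, in order. When stage $\tau$ begins, we reveal $c_\tau$ and all words and labels belonging to nodes before $\tau$.

If a queried observation has a new label $(\tau,k)$, we call the query a *hit* and reveal the label and the bit $v_{\tau k}$. Each query is answered with the best state up to $\mathsf{Ask}_\tau$. Its gate is open exactly when the observation has a revealed label with positive gate score. The stage ends once it has at least $\theta m$ hits.

*Guesses are rare.* Given the history of this game, the unrevealed bits are independent and uniform. Consider a word of length $b'\ge b$ with at most $\theta b'$ revealed bits. For any $q$ determined by the history,
$$\mathbb E\exp(b'\langle x\rangle)\le2^{-(1-\theta)b'}.$$
By Markov's inequality, $q$ guesses $x$ with probability at most $\mathrm e^{-\theta(1-\log2)b'}\le\mathrm e^{-\theta b/4}$.

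Call a query or the output *lucky* if it guesses an unrevealed seal, an unrevealed call word, or the current key. There are at most $4K$ such words. So the probability that anything is lucky is at most $4K(Q_0+1)\mathrm e^{-\theta b/4}$.

*Without luck, the ideal answers are the true answers.* Consider a query in stage $\tau$ that is not lucky, and let $\tau_l$ denote the ancestors of $\tau$. Every state after $\mathsf{Ask}_\tau$ is of one of four kinds.

- The state $\mathsf{Try}_\tau$ scores at most $\mathsf{Pre}_\tau+3000(\theta-0.01)+1<\mathsf{Pre}_\tau$.
- The state $\mathsf{Done}_{\tau_l}$ scores at most $\mathsf{Pre}_{\tau_l}-0.19P_l$.
- A later sibling $\tau'$ of $\tau_l$ has $\mathsf{Done}_{\tau'}\le\mathsf{Pre}_{\tau'}\le\mathsf{Pre}_{\tau_l}-0.19P_l$. By (F1), all states of its subtree score below $\mathsf{Pre}_{\tau_l}$.
- Since $\tau$ is early, at least $B/2$ children of $\tau_{l+1}$ have unrevealed seals. So $\mathsf{Try}_{\tau_{l+1}}\le\mathsf{Pre}_{\tau_l}-0.095BP_l+0.05BP_l<\mathsf{Pre}_{\tau_l}$.

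Thus no state after $\mathsf{Ask}_\tau$ is optimal. The gates of later leaves have scores at most $K(-\log2+\theta+0.25)<0$, so they are closed. The true solver therefore gives the ideal answer.

*Stages are long.* Let $t_*=\theta Km/64\le n/4$, and call a stage *short* if it ends within $t_*$ queries. When a stage begins, at most $n/2$ observations have revealed labels. During its first $t_*$ queries, at least $n/4$ observations have neither a revealed label nor a query in this stage.

Given the history, the remaining holders of the current leaf's labels are uniformly distributed among those observations. There are at most $n/K$ holders, so each of these queries is a hit with probability at most $4/K$. By Markov's inequality, each stage is short with probability at most $1/16$.

Finishing all $K'$ stages within $Q_0=K't_*/2$ queries requires at least $K'/2$ short stages. By Markov's inequality again, this has probability at most $1/8$. If the game is unfinished and nothing is lucky, the true run equals the ideal run, and its output does not guess $w_{\rm root}$. ∎

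**Proof of the Lower Bound in Theorem 3.** Take $d=\lceil2/a\rceil$, and let $B$ be the largest even integer with $2P_d\,\varepsilon\le\iota(d)$. For small $\varepsilon$, we have $K=\Theta_a(1/\varepsilon)$, $K\le1/\varepsilon$ and $B\le\varepsilon^{-a/2}$. Put
$$b=\Big\lfloor\frac{\min\{D,n/K\}}{4(dB+2)}\Big\rfloor.$$
Then $b=\Omega_a(\varepsilon^{-a/2})$, $4m\le D$, $Km\le n$ and $m=\Theta(\min\{D,n/K\})$.

Choose $Z$ so that the counts are integers, the size condition of Lemma 5 holds, and $\log(14K)\le\delta_0N$. A value polynomial in $n$ and $1/\delta_0$ suffices. The last condition is not needed when the local family consists of point masses.

By Hoeffding's inequality, the distance condition of Lemma 5 fails with probability at most $K^2\mathrm e^{-\Omega(b)}$. This probability and the second term in Lemma 6 both tend to zero with $\varepsilon$, uniformly in $n$ and $D$.

Since $\varepsilon nN\le\iota nZ$, Lemma 5 shows that a successful output must guess $w_{\rm root}$ whenever the distance condition holds. So for $\varepsilon\le\varepsilon_a$, every algorithm with at most $Q_0$ queries succeeds with probability below $1/4$ on the random instance, and hence on some fixed instance. Finally,
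$$Q_0=\Theta_a\big(K^2\min\{D,n/K\}\big)=\Theta_a\Big(\frac1\varepsilon\min\Big\{n,\frac D\varepsilon\Big\}\Big).\qquad∎$$
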